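# Online Transfer Learning: The Price of a Single Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian transfer learning encodes the relation between source and target tasks in a joint prior and predicts with the resulting mixture. We determine how much this can lose against arbitrary transfer algorithms under the logarithmic loss. In every compact model, one prior meets any attainable regret guarantee at all parameters and all sample sizes, up to an additive price that does not depend on the number of target samples. For $k$ sources of sizes $m_1,\dots,m_k$, the price is $(1+o(1))\sum_i\log m_i$ in general and $(1+o(1))\sum_i\log\log m_i$ for sources with parametric estimation risk. Both bounds are sharp in the worst case, including the leading constant. In particular, there are i.i.d. problems with source sizes at most $M$ where the minimax regret is $O(\log k)$, while every prior suffers regret at least $k\log M-3$. We also show that correct prior knowledge can force negative transfer. For a Bernoulli source and target, the amount it can force is exactly $(1+o(1))\log\log m$.

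## I. Introduction

Transfer learning aims to predict well in a target domain with the help of data from related source domains. Wu, Manton, Aickelin and Zhu [1], [2] gave an information-theoretic treatment of its online version. They place a joint prior on the source and target parameters, predict with the *mixture strategy*, and expand its regret at a fixed parameter of a regular model. In their analysis a suitable prior produces positive transfer, and a prior that excludes the truth produces negative transfer. Later work has also traced negative transfer to misspecified priors [3], and has designed particular priors that imitate two-stage frequentist methods [4]. A basic question about the approach remains. Given correct knowledge of how the domains are related, is there a prior that transfers as well as any algorithm can, and that avoids negative transfer?

For fixed sample sizes, mixtures are minimax optimal by the redundancy-capacity theorem and its conditional versions [5], [6]. The optimal prior depends on the sample sizes, however, whereas knowledge about the tasks does not. For a single task, priors designed for different horizons can be averaged. Ryabko [7] showed in this way that, over a finite alphabet, any predictor is matched by a mixture up to $8\log n+O(\log\log n)$. This is the closest earlier result. With source data, averaging breaks down, because the source likelihood may select a component that is useless for the target (Example 1). Bayesian methods are also known to fail when the prior ignores an infinite-dimensional sampling mechanism [8], [9]. In our problem, the only feature of the design that the prior ignores is the sample sizes.

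The contributions are the following.

- We show that one prior matches any attainable transfer guarantee, at every parameter and every horizon. Each source costs about the *logarithm* of its cumulative estimation risk, and never more than about $\log m_i$. The bound is non-asymptotic and covers nonparametric models (Theorem 1).
- We give matching lower bounds for general and for Bernoulli sources. They hold for all priors and show that the price can consume almost the entire benefit of transfer (Theorem 2).
- We exhibit a relation between two coins such that every prior respecting it has unbounded negative transfer, and we find the exact growth rate (Theorem 3).

The upper bound uses a fixed point to turn a statement that holds on average under the prior into one that holds everywhere. This device goes back to Levin's neutral measure [10] and has been used to obtain matching priors [11], [12]. The lower bounds borrow ideas from threshold secret sharing [13] and from counterexamples for two-parameter martingales [14].

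## II. Problem Formulation and Main Results

There are $k$ sources. For $m=(m_1,\dots,m_k)$, let $X^m$ collect the first $m_i$ samples of each source $i$. These are available in batch, and the target samples $Y^n=(Y_1,\dots,Y_n)$ are then predicted one at a time. Inequalities between vectors are coordinatewise, and logarithms are natural. The parameter $\theta$ describes all domains, and the prior knowledge is that it lies in a set $K$.

**Assumption 1 (Compact Model).** $K$ is a compact metric space. Given $\theta$, the sources and the target are independent, and each source is i.i.d. All finite samples have densities $p_\theta$ with respect to products of fixed $\sigma$-finite measures, and these densities are continuous in $\theta$ at every sample point.

A *strategy* for the size vector $m$ is a conditional density $A(y^n|x^m)=\prod_{j\le n}A(y_j|x^m,y^{j-1})$, defined for all $n$. Its expected regret is
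$$\mathcal R_A(\theta;m,n)=\mathbb E_\theta\log\frac{p_\theta(Y^n)}{A(Y^n|X^m)},$$
which is nonnegative and nondecreasing in $n$. The minimax regret is $\mathcal R^*(m,n)=\inf_A\sup_{\theta\in K}\mathcal R_A(\theta;m,n)$.

For a prior $\omega$, let $Q_\omega=\int P_\theta\,\omega(d\theta)$. The mixture strategy of [1] is
$$Q_\omega(y^n|x^m)=\frac{Q_\omega(x^m,y^n)}{Q_\omega(x^m)},$$
defined arbitrarily where the denominator vanishes. We write $\mathcal R_\omega$ for its regret.

**Definition 1 (Attainable Guarantee).** A function $B(\theta;m,n)\in[0,\infty]$ is an *attainable guarantee* if it is nonincreasing in $m$ and, for each $m$, some strategy $A_m$ satisfies $\mathcal R_{A_m}(\theta;m,n)\le B(\theta;m,n)$ for all $\theta\in K$ and all $n$.

The strategies $A_m$ need not be Bayesian or related to one another. The regret of any target-only strategy is an attainable guarantee. If $B_1$ and $B_2$ are attainable, so is $\min(B_1,B_2)+\log2$, by averaging the strategies.

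**Definition 2 (Source Complexity).** Let $r_i(0),r_i(1),\dots\in(0,1]$ have a divergent sum. Suppose that whenever $r_i(j)<1$, some density estimator based on $j$ samples of source $i$ has Kullback–Leibler risk at most $r_i(j)$ for all $\theta\in K$. Put
$$H_i(m_i)=\sum_{j<m_i}r_i(j).$$
The choice $r_i\equiv1$, which gives $H_i(m_i)=m_i$, is always allowed.

### A. Regret of a Single Prior

Let $L(h)=\log\big[(h+2)\log_2^2(h+3)\big]$, so that $L(h)=(1+o(1))\log h$. All proofs are in the Appendix.

**Theorem 1 (One Prior Matches Any Guarantee).** *Under Assumption 1, let $B$ be attainable, let $\omega_0$ be any prior with full support on $K$, and let $\delta\in(0,1)$. There is a prior $\omega=(1-\delta)\omega_0+\delta\rho$ on $K$ such that, for all $\theta\in K$, $m$ and $n$,*
$$\mathcal R_\omega(\theta;m,n)\le B(\theta;m,n)+\sum_{i=1}^kL\big(H_i(m_i)\big)+k+1+\log\frac1\delta. \tag{1}$$
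*For any finite set $\mathcal D$ of size vectors, there is also a prior of this form such that, for all $\theta\in K$, $m\in\mathcal D$ and $n$,*
$$\mathcal R_\omega(\theta;m,n)\le B(\theta;m,n)+\log|\mathcal D|+1+\log\frac1\delta. \tag{2}$$

**Remark 1.** The price does not depend on $n$, on the target family, or on the relation between the domains. Moreover, any fully supported prior can be repaired by changing a $\delta$ fraction of its mass. The contribution of one source of size $m$ is as follows.

| Source family | $r(j)$ | Price, to leading order |
|---|---|---|
| Arbitrary | $1$ | $\log m$ |
| A $\beta$-Hölder ball of densities on $[0,1]$, bounded away from zero [15] | $O(j^{-2\beta/(2\beta+1)})$ | $\frac1{2\beta+1}\log m$ |
| Parametric risk, such as an alphabet of size $d+1$ | $\min\{1,d/(j+1)\}$ | $\log(d\log m)$ |

For the last row, Laplace's add-one estimator satisfies $\mathbb E\sum_xp(x)^2/\hat p(x)\le1+d/(j+1)$, so its risk is at most $d/(j+1)$.

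**Corollary 1 (Minimax Regret).** *Under Assumption 1, one prior on $K$ satisfies, for all $m$ and all $n\ge1$,*
$$\sup_{\theta\in K}\mathcal R_\omega(\theta;m,n)\le\mathcal R^*(m,n)+L\big(\mathcal R^*(m,n)+\log n\big)+\sum_{i=1}^kL\big(H_i(m_i)\big)+k+4.$$

The second term pays for not knowing the horizon. For fixed $k$, a single prior is therefore minimax to first order whenever $\mathcal R^*\to\infty$ faster than $\sum_i\log H_i(m_i)+\log\log n$.

### B. Matching Lower Bounds

We now take the sources from a family $\Lambda$ and let the target be a coin, so that $K\subseteq\Lambda^k\times[0,1]$. The prior may put mass outside $K$, but regret is evaluated only on $K$.

**Theorem 2 (No Prior Avoids the Price).** *Let $k\ge1$. In each of the two settings below there are a finite set $K$, an integer $W$, and a finite set $\Gamma$ of pairs $(m,n)$ with $m\in\{1,\dots,M\}^k$, such that:*

1. *$\mathcal R^*(m,n)\le\log(k+3)+1$ for all $(m,n)\in\Gamma$.*
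2. *A target-only strategy has regret at most $\log W$ on $K$, for all $n$.*
3. *Every prior $\omega$ on $\Lambda^k\times[0,1]$ satisfies*
$$\max_{(m,n)\in\Gamma}\ \max_{\theta\in K}\ \mathcal R_\omega(\theta;m,n)\ge\log W-3.$$

*(a) General sources: $M\ge2$ is arbitrary, $\Lambda$ is a suitable finite family on a finite alphabet, and $\log W=k\log M$.*

*(b) Bernoulli sources: $\Lambda$ is the family of all coins, and $\log W=k\log\log M-O(\log\log\log M)$ as $M\to\infty$ with $k$ fixed.*

**Remark 2.** Let $B$ equal $\log(k+3)+1$ when $m\ge m'$ and $n\le n'$ for some $(m',n')\in\Gamma$, and $\infty$ otherwise. This guarantee is attainable: use the strategy from the proof for the eligible pair with the largest $n'$. Together with (2), this shows that the worst-case price for sizes in $\{1,\dots,M\}^k$ lies between
$$k\log M-\log(k+3)-4\qquad\text{and}\qquad k\log M+2.$$
For coins, part (b) and (1) show that it is $(1+o(1))\,k\log\log M$. Thus the first row of the table is sharp, and so is the dependence on $m$ in the last row. We do not claim sharpness for Hölder classes or in $d$.

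**Remark 3.** In these problems the sources reduce the regret to $O(\log k)$. Yet in the worst case over $K$ and $\Gamma$, no prior improves on the target-only bound $\log W$ by more than three nats. This includes all hierarchical priors. A prior that is allowed to depend on $m$ pays at most two nats, by (2) with $|\mathcal D|=1$. The loss is therefore caused by fixing the prior before the source sizes are known.

The horizons in $\Gamma$ are long because the target is a single coin. With a larger target alphabet, the construction in (a) gives regret at least $(k-1)\log M-\log k-3$ already at $n=1$ (Appendix C).

### C. Correct Prior Knowledge and Negative Transfer

Positive transfer is obtained in [1] by using knowledge of the two domains to narrow the support of the prior. We now ask whether this is safe when the knowledge is correct.

Take one Bernoulli source and a Bernoulli target, so that $K\subseteq[0,1]^2$. Let $\hat{\mathcal R}(\theta_t;n)$ be the regret of the target-only mixture $\hat Q$ with the uniform prior. The worst-case negative transfer of $\omega$ is
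$$\mathcal N_\omega(m)=\sup_{\theta\in K}\ \sup_n\ \big[\mathcal R_\omega(\theta;m,n)-\hat{\mathcal R}(\theta_t;n)\big].$$

**Theorem 3 (Unavoidable Negative Transfer).**

*(a) Every nonempty compact $K\subseteq[0,1]^2$ carries a prior such that, for all $m\ge1$,*
$$\mathcal N_\omega(m)\le L(1+\log m)+3=(1+o(1))\log\log m.$$

*(b) There is a compact $K\subseteq[\frac14,\frac34]^2$ such that every prior on $K$ satisfies*
$$\limsup_{m\to\infty}\frac{\mathcal N_\omega(m)}{\log\log m}\ge1.$$

**Remark 4.** Part (b) includes priors that charge every neighborhood of every possible pair, so this negative transfer is not caused by excluding the truth. The unfavorable pair may change with $m$, which is why expansions at a fixed parameter do not address it.

Negative transfer can be bounded by giving mass to pairs known to be impossible. Keep the source marginal of $\omega$, and average $\omega(\theta_t|\theta_s)$ with the uniform distribution. The resulting mixture strategy is $\frac12Q_\omega(\cdot|x^m)+\frac12\hat Q$, whose regret is at most $\min(\mathcal R_\omega,\hat{\mathcal R})+\log2$.

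## III. Examples

**Example 1 (Averaging Priors Fails).** For two coins, the uniform prior on $[0,1]^2$ has regret $O(\log n)$. Move any positive fraction of its mass to the point $(\frac12,\frac14)$, and let the truth be $(\frac12,\frac34)$. As $m\to\infty$, the posterior concentrates on the atom, and the regret tends to $\frac n2\log3$. Dominating a good prior therefore gives no protection in transfer learning.

**Example 2 (An Explicit Prior).** The prior in Theorem 1 comes from a fixed-point theorem. For Bernoulli sources there is an explicit alternative, provided that mass outside $K$ is allowed. Suppose that the strategies attaining $B$ have the form
$$A_b(y^n|x^b)=\int p_{\theta_t}(y^n)\,\alpha_b(d\theta_t|x^b).$$
Draw the source biases independently and uniformly. Draw independent integers $c_i$ with the probabilities $w_{c_i}$ in (3) below, and put $b_i=2^{c_i}$. Simulate imaginary source data $\tilde X^b$, and draw $\theta_t$ from $\alpha_b(\cdot|\tilde X^b)$. This is a multiscale form of an expected-posterior prior [16].

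Given $m$, retain only the term $c_i=\lceil\log_2(m_i+1)\rceil$. Then
$$Q_\omega(y^n|x^m)\ge\Big(\prod_iw_{c_i}\Big)\sum_{\tilde x^b}Q(\tilde x^b|x^m)\,A_b(y^n|\tilde x^b),$$
where $Q(\tilde x^b|x^m)$ is Laplace's rule. Its expected divergence from the true law of $\tilde X^b$ is at most $\sum_ib_i/(m_i+1)\le2k$. Jensen's inequality with respect to that true law gives $\mathcal R_\omega\le B+\sum_iL(c_i)+2k$.

**Example 3 (Many Sources and One Bit).** Let $k\ge2$, and let $S$ range over the $W=\binom k{\lfloor k/2\rfloor}$ sets of $\lfloor k/2\rfloor$ sources. Source $i$ deterministically emits bits $(x_{i,S})_{S\ni i}$, and the target emits one bit $y$. The prior knowledge is that the check $y=\bigoplus_{i\in S}x_{i,S}$ fails for at most one $S$.

Under any prior on $K$, some check $S$ fails with probability at most $1/W$. Suppose that exactly the sources in $S$ are observed. For some observed value, the conditional probability of failure is at most $1/W$. Failure is nevertheless consistent with $K$, because every other check contains its own unobserved bit. At that parameter the regret is at least $\log W=k\log2-O(\log k)$, whereas guessing the bit costs $\log2$. Correct knowledge can thus force negative transfer that is linear in the number of sources.

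## Appendix: Proofs

We use the weights
$$w_j=\frac1{\log_2(j+2)}-\frac1{\log_2(j+3)},\qquad j\ge0. \tag{3}$$
They sum to one. Since $\log_2(1+x)\ge x$ on $[0,1]$, they satisfy $\log(1/w_j)\le L(j)$.

We also use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale with initial mean at most one ever exceeds $s$ with probability at most $1/s$.
- *The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.* Let $F_1,\dots,F_r$ be closed subsets of the simplex of probability vectors of length $r$. If every $\rho$ belongs to some $F_j$ with $\rho_j>0$, then the sets have a common point.
- *Data processing.* For every event $E$,
$$D(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{4}$$

### A. Proof of Theorem 1

We first match predictors that forecast additional source samples as well as the target.

**Lemma 1.** *Let $c$ range over a countable set, with weights $\pi_c>0$ summing to at most one and size vectors $\underline m_c\le\overline m_c$. Write $X^{\overline m_c}=(X_c,X'_c)$, where $X_c=X^{\underline m_c}$. Let $G_c(x'_c,y^n|x_c)$, $n\ge0$, be consistent conditional probability densities. There is a prior $\omega=(1-\delta)\omega_0+\delta\rho$ on $K$ such that, for all $\theta$, $c$ and $n$,*
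$$\mathbb E_\theta\log\frac{G_c(X'_c,Y^n|X_c)}{Q_\omega(X'_c,Y^n|X_c)}\le1+\log\frac1{\delta\pi_c}, \tag{5}$$
*and the positive part of the integrand is integrable.*

*Proof.* For any prior $\rho$ on $K$, put $\omega=(1-\delta)\omega_0+\delta\rho$ and define
$$U_{c,n}=\frac{Q_\omega(X_c)\,G_c(X'_c,Y^n|X_c)}{Q_\omega(X_c,X'_c,Y^n)},\qquad U=\delta\sup_{c,n}\pi_cU_{c,n},\qquad\Phi(\theta,\rho)=\mathbb E_\theta\log^+U.$$
It suffices to find $\rho$ with $\Phi(\theta,\rho)\le1$ for all $\theta$. Let $F_\theta=\{\rho:\Phi(\theta,\rho)\le1\}$.

*Each $F_\theta$ is weakly closed.* Under $P_\theta$, almost surely every finite initial sample has positive $p_\theta$-density. By continuity and the full support of $\omega_0$, it then has positive $Q_\omega$-density for every $\rho$. These densities are weakly continuous in $\rho$, because $K$ is compact. Hence each $U_{c,n}$ is continuous in $\rho$, and $U$ is lower semicontinuous. By Fatou's lemma, so is $\Phi(\theta,\cdot)$.

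*Each finitely supported $\rho$ lies in $F_\theta$ for some $\theta$ in its support.* For fixed $c$, the numerators of $U_{c,n}$ form a consistent sequence of probability densities. Thus $(U_{c,n})_{n\ge0}$ is a nonnegative supermartingale under $Q_\omega$, with initial mean at most one. Ville's inequality and a union bound give $Q_\omega(U>s)\le\delta/s$. Since $\omega\ge\delta\rho$,
$$\sum_\theta\rho(\theta)P_\theta(U>s)\le\frac1s.$$
Therefore $\sum_\theta\rho(\theta)\Phi(\theta,\rho)\le\int_0^\infty e^{-z}dz=1$, which proves the claim.

By the KKM lemma, any finitely many of the sets $F_\theta$ have a common point. The space of priors on $K$ is weakly compact, so all of them have a common point. ∎

*Proof of (1).* The sequence $H_i$ starts at zero and increases to infinity in steps of at most one. For $c\in\{0,1,\dots\}^k$, the set
$$\{m:\lfloor H_i(m_i)\rfloor=c_i\text{ for all }i\}$$
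is therefore a nonempty finite box. Let $\underline m_c$ and $\overline m_c$ be its lower and upper corners, and let $\pi_c=\prod_iw_{c_i}$. For each source,
$$\sum_{\underline m_{c,i}\le j<\overline m_{c,i}}r_i(j)<1.$$
In particular, the estimators of Definition 2 exist for all these $j$.

Let $G_c$ predict $X'_c$ sequentially with these estimators, and then predict the target with $A_{\overline m_c}$. By the chain rule,
$$\mathbb E_\theta\log\frac{p_\theta(X'_c,Y^n)}{G_c(X'_c,Y^n|X_c)}\le k+B(\theta;\overline m_c,n). \tag{6}$$

Take $\omega$ from Lemma 1, and let $m$ lie in box $c$. Then
$$\mathcal R_\omega(\theta;m,n)\le\mathbb E_\theta\log\frac{p_\theta(X'_c,Y^n)}{Q_\omega(X'_c,Y^n|X_c)}. \tag{7}$$
To see this, expand the right side by the chain rule. Reveal first the source samples between $\underline m_c$ and $m$, then $Y^n$, and finally the remaining source samples. The three terms are nonnegative, and the middle one is $\mathcal R_\omega(\theta;m,n)$.

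Adding (5) and (6) bounds the right side of (7). Finally, $B(\theta;\overline m_c,n)\le B(\theta;m,n)$ and $\log(1/\pi_c)\le\sum_iL(H_i(m_i))$. This proves (1).

*Proof of (2).* Apply Lemma 1 with $c\in\mathcal D$, $\underline m_c=\overline m_c=c$, $G_c=A_c$ and $\pi_c=1/|\mathcal D|$. ∎

### B. Proof of Corollary 1

Fix $m$. Group the horizons $n\ge1$ with finite $\mathcal R^*(m,n)$ according to the value of $j=\lfloor\mathcal R^*(m,n)+\log n\rfloor$. Both summands are nondecreasing in $n$. Hence each group is finite, and $\mathcal R^*$ varies by less than one within it.

For each nonempty group, take a strategy that is within one nat of minimax at the group's largest horizon. Mix these strategies with weights proportional to $w_j$. The regret of the result is at most
$$B=\mathcal R^*(m,n)+2+L\big(\mathcal R^*(m,n)+\log n\big).$$
This is nonincreasing in $m$, since a strategy may discard source samples. Apply (1) with $\delta=\frac12$. ∎

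### C. Proof of Theorem 2

Fix $N\ge2$, and put $W=N^k$ and $\varepsilon=1/(4kW)$. The integers $1,\dots,W$ are called labels. We need sources that can hide a label up to a prescribed sample size and reveal it afterwards.

Call $\Lambda$ *programmable* at sizes $t_1<\dots<t_N$ if there are finite sets $\Lambda(j,a)\subseteq\Lambda$, for $1\le j\le N$ and labels $a$, and decoders $g_j$ based on $t_j$ samples, with two properties.

- **(P1)** For every $P\in\Lambda$, $j$ and $a$, there is a distribution $\lambda$ on $\Lambda(j,a)$, measurable in $P$, such that $\int (P')^{\otimes t_j}\lambda(dP')$ is within total variation $\varepsilon$ of $P^{\otimes t_j}$.
- **(P2)** If $j'<j$ and $P\in\Lambda(j',a)$, then $P^{\otimes t_j}(g_j\ne a)\le\varepsilon$.

Property (P1) is required for *every* $P$, including those that already carry a label. This is what makes the lower bound hold for all priors.

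**Lemma 2.** *If $\Lambda$ is programmable, then conclusions 1–3 of Theorem 2 hold with source sizes in $\{t_1,\dots,t_N\}$.*

*Proof.* List $\{1,\dots,N\}^k$ in lexicographic order as $j^1,\dots,j^W$. If $a'<a$, then $j_i^{a'}<j_i^a$ for some $i$. Define
$$K=\bigcup_{a=1}^W\Big(\prod_{i=1}^k\Lambda(j_i^a,a)\Big)\times\{\varepsilon^{2a}\},\qquad m^a=(t_{j_i^a})_{i\le k},\qquad n_a=\varepsilon^{-(2a+1)},$$
and let $\Gamma=\{(m^a,n_a):1\le a\le W\}$. Write $T_a$ for the law of the target with bias $\varepsilon^{2a}$. The uniform mixture $\bar T$ of these laws has regret at most $\log W$, which is conclusion 2.

*Conclusion 1.* At $(m^a,n_a)$, average the following $k+3$ laws: the $k$ target laws named by the source decoders, $T_a$, $\bar T$, and the point mass on the all-zero sequence. The log-likelihood ratio of the true target law to this average never exceeds $\log((k+3)W)$. It is at most $\log(k+3)$ with probability at least $1-\varepsilon$, whatever the true label $a'$:

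- If $a'=a$, the true law is in the list.
- If $a'<a$, some decoder returns $a'$ with probability at least $1-\varepsilon$, by (P2).
- If $a'>a$, the target sample is all zero with probability at least $1-n_a\varepsilon^{2a'}\ge1-\varepsilon$.

The regret is thus at most $\log(k+3)+\varepsilon\log W<\log(k+3)+1$.

*Conclusion 3.* Fix $\omega$ and write $Q=Q_\omega$. The intervals $I_a=(\varepsilon^{2a+1},\varepsilon^{2a-1}]$ are disjoint, so $\omega(\theta_t\in I_a)\le1/W$ for some $a$. Work at $(m^a,n_a)$. Let $E$ be the event that the number of ones in the target sample lies in $[1/(2\varepsilon),2/\varepsilon]$.

Under $T_a$ this number has mean $1/\varepsilon$, and Chebyshev's inequality gives $T_a(E)\ge1-4\varepsilon$. For a bias below $I_a$, the mean is at most one, and Markov's inequality bounds the probability of $E$ by $2\varepsilon$. For a bias above $I_a$, the mean exceeds $\varepsilon^{-2}$, and Chebyshev's inequality bounds it by $4\varepsilon^2\le2\varepsilon$. Hence $Q(E)\le1/W+2\varepsilon$.

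Put $f(x)=-\log\max\{Q(E|x),1/W\}$, which lies in $[0,\log W]$. By Jensen's inequality,
$$\mathbb E_Qf(X)\ge-\log\big(Q(E)+1/W\big)\ge\log W-\log\tfrac52.$$

Draw $(P_1,\dots,P_k)$ from the source marginal of $\omega$. Replace each $P_i$, independently, by a member of $\Lambda(j_i^a,a)$ as in (P1), and set the target bias to $\varepsilon^{2a}$. This gives a random parameter in $K$. The law of its source data is within total variation $k\varepsilon$ of their law under $Q$.

By (4), the regret given $X$ is at least $(1-4\varepsilon)f(X)-\log2$. The average regret at this random parameter is therefore at least
$$\log W-\log5-(k+4)\varepsilon\log W\ge\log W-3.\qquad∎$$

**Lemma 3.** *Some finite family on a finite alphabet is programmable at the sizes $t_j=j$.*

*Proof.* Choose an integer $J\ge2N/\varepsilon$ and a prime $q$ with $2JW/(q-1)\le\varepsilon$. One observation is an array of vectors in $\mathbb F_q^N$, indexed by a position in the cyclic group $\mathbb Z_{2J}$ and by a label.

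A distribution in $\Lambda$ is specified by a position $s$ and a list $(a_0,V_0),\dots,(a_{J-1},V_{J-1})$ of labels and linear subspaces. To generate one observation, draw $T$ uniformly from $\{1,\dots,J\}$. For $0\le h<T$, draw entry $(s-h,a_h)$ uniformly from $V_h$. Draw all other entries uniformly from $\mathbb F_q^N$. The entries are independent given $T$. Let $\Lambda(j,a)$ consist of the distributions with $a_0=a$ and $\dim V_0=j$.

We use the fact that $j$ uniform vectors in a space of dimension at least $j$ are linearly dependent with probability at most $\sum_{i<j}q^{i-j}\le1/(q-1)$.

*(P2).* Given $j$ observations, call an entry *dependent* if its $j$ vectors are linearly dependent. If $\dim V_0<j$, then $(s,a_0)$ is dependent. With probability at least $1-2JW/(q-1)$, every dependent entry is among the $(s-h,a_h)$.

On this event, $(s,a_0)$ is the only dependent entry such that all other dependent entries lie in the $J-1$ positions preceding it. Uniqueness holds because the cycle has length $2J$. The decoder returns the label of this entry.

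*(P1).* Given $P$, choose a uniformly random subspace $V$ of dimension $j$. Let $P'$ have position $s+1$ and list
$$(a,V),(a_0,V_0),\dots,(a_{J-2},V_{J-2}).$$
Under both laws, entry $(s+1,a)$ is independent of the other entries. It is uniform on $\mathbb F_q^N$ under $P$ and uniform on $V$ under $P'$.

Average over $V$ and consider $j$ observations of this entry. In both cases, conditionally on linear independence, they are uniform over all linearly independent $j$-tuples. Their two laws therefore differ by at most $1/(q-1)$ in total variation.

Under $P'$, the other entries follow the recipe for $P$ with $T-1$ in place of $T$. This changes their law by at most $1/J$ per observation. The total distance is at most $1/(q-1)+j/J\le\varepsilon$. ∎

**Lemma 4.** *The Bernoulli family is programmable at the sizes $t_j=b^{2j-1}$, where $b=64k^2W^3+1$.*

*Proof.* For $u\in[0,1]$, let $P_u$ have bias $p=\sin^2(\pi u/2)$. The Hellinger affinity of $P_u$ and $P_{u'}$ is $\cos(\pi(u-u')/2)$, so
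$$\mathrm{TV}(P_u^{\otimes t},P_{u'}^{\otimes t})\le\sqrt{1-\cos^{2t}(\pi(u-u')/2)}\le2\sqrt t\,|u-u'|.$$
Let $\hat u$ correspond to the empirical frequency $\hat p$ of $t$ samples. For $0<p<1$,
$$(\hat u-u)^2\le(\sqrt{\hat p}-\sqrt p)^2+(\sqrt{1-\hat p}-\sqrt{1-p})^2\le\frac{(\hat p-p)^2}{p(1-p)},$$
because the middle expression equals $4\sin^2(\pi(\hat u-u)/4)$. Hence $\mathbb E(\hat u-u)^2\le1/t$, which also holds trivially for $p\in\{0,1\}$.

Let $\Lambda(j,a)=\{P_u:b^ju\in a/W+\mathbb Z\}$. Every $u\in[0,1]$ is within $b^{-j}$ of such a point. Rounding to that point gives (P1), with error at most $2b^{-1/2}\le\varepsilon$.

If $P_u\in\Lambda(j',a)$ and $j'<j$, then $b^{j-1}u\in a/W+\mathbb Z$, because $b\equiv1\pmod W$. Let $g_j$ round $b^{j-1}\hat u$ to the nearest multiple of $1/W$, modulo one. By Chebyshev's inequality, its error probability is at most $4W^2b^{2j-2}/t_j=4W^2/b\le\varepsilon$. This is (P2). ∎

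Part (a) follows from Lemmas 2 and 3 with $N=M$. For part (b), use Lemmas 2 and 4 with the largest $N$ such that $b^{2N}\le M$. For fixed $k$, this $N$ has order $\log M/\log\log M$, which gives the stated value of $\log W$. ∎

For the variant in Remark 3, keep only the index vectors whose coordinate sum takes its most common value. There are $W'\ge N^{k-1}/k$ of them, and of any two, each has a coordinate smaller than the other's. Let the target emit its label, and take $n=1$. In Lemma 2, every label $a'\ne a$ is now recovered by a decoder with probability at least $1-\varepsilon$. For the lower bound, choose $a$ with $Q(Y_1=a)\le1/W'$, take $E=\{Y_1=a\}$, and replace $W$ by $W'$ in $f$. The rest of the proof is unchanged.

### D. Proof of Theorem 3

For (a), apply (1) with $B=\hat{\mathcal R}$, $r(j)=1/(j+1)$ and $\delta=\frac12$. We now prove (b).

*The set $K$.* Associate with binary sequences $u,v$ the real numbers having these binary expansions, and put $\theta_s=(1+2u)/4$ and $\theta_t=(1+2v)/4$.

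Divide the digit positions into consecutive stages. A stage that starts after $t$ digits consists of $N=2^g$ words of length $g=9+t^2$. Within a stage, pair word $j$ of $u$ with word $N+1-j$ of $v$. Call a pair *matched* if its words agree in their first three digits. Call it *flipped* if they differ in the first digit and agree in the next two.

Let $\Omega$ consist of all $(u,v)$ for which, in every stage, at most one pair is flipped and all other pairs are matched. This set is compact. Let $K$ be its image.

*A rare event.* Any prior $\omega$ on $K$ is the image of a prior on $\Omega$, since the map is a continuous surjection between compact metric spaces. Write $Q=Q_\omega$ and fix a stage. Some pair $j$ is flipped with prior probability at most $1/N$. Put
$$\alpha=t+(j-1)g,\qquad\beta=t+(N-j)g,\qquad m=4^{\alpha+g},\qquad n=4^{\beta+g}.$$

Let $\|\cdot\|$ denote distance to the nearest integer. Then $\|2^\alpha u-2^\beta v\|$ is at most $\frac18$ if pair $j$ is matched, and at least $\frac38$ if it is flipped.

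The empirical frequencies give unbiased estimates $\hat u$ and $\hat v$, with variances at most $1/m$ and $1/n$. By Chebyshev's inequality, both $2^\alpha|\hat u-u|$ and $2^\beta|\hat v-v|$ are below $\frac1{16}$, except with probability at most $512/N^2\le1/N$. The event $E=\{\|2^\alpha\hat u-2^\beta\hat v\|>\frac14\}$ therefore satisfies
$$Q(E)\le\frac2N,\qquad P_\theta(E)\ge1-\frac1N\quad\text{if pair }j\text{ is flipped}. \tag{8}$$

*An unfavorable random parameter.* Draw $u$ from its marginal under the prior. Fill the first $t$ digits of $v$ by copying the paired words of $u$. Choose digits $\beta+1,\beta+2,\beta+3$ of $v$ so that pair $j$ is flipped, and choose all its other digits by fair coin tosses. Given $u$, the bias $\theta_t$ has density at most $2^{t+4}$. The resulting law $Q'$ of $(X^m,Y^n)$ thus satisfies
$$Q'(x^m,y^n)\le2^{t+4}\,Q(x^m)\,\hat Q(y^n). \tag{9}$$

Next move $(u,v)$ into $\Omega$. For each pair $j'<j$, overwrite the word of $v$ with that of $u$. For each pair $j'>j$, overwrite the word of $u$ with that of $v$. Set all digits in later stages to zero.

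The result lies in $\Omega$ and has pair $j$ flipped. The first $\alpha+g$ digits of $u$ and the first $\beta+g$ digits of $v$ are unchanged. The two biases therefore move by at most $1/(2\sqrt m)$ and $1/(2\sqrt n)$, respectively.

Let $\lambda$ be the law of the new parameter, and let $Q''$ be the law of its data. For coins with biases $p,p'\in[\frac14,\frac34]$, the divergence is at most $\frac{16}3(p-p')^2$. Joint convexity gives $D(Q''\|Q')\le\frac83$. Writing $Q_X$ for the source marginal of $Q$ and using (9),
$$D(Q''\|Q_X\otimes\hat Q)\le\tfrac83+(t+4)\log2. \tag{10}$$

*The regret.* By (4), (8) and (10),
$$\begin{aligned}\mathcal N_\omega(m)&\ge\int(\mathcal R_\omega-\hat{\mathcal R})\,d\lambda=\mathbb E_{Q''}\log\frac{Q(X^m)\,\hat Q(Y^n)}{Q(X^m,Y^n)}\\&=D(Q''\|Q)-D(Q''\|Q_X\otimes\hat Q)\\&\ge\Big(1-\frac1N\Big)\log\frac N2-\frac83-(t+5)\log2.\end{aligned}$$

Since $t\le\sqrt g$, the last expression is $(1-o(1))\log N$ along the stages. Finally, $4^g\le m\le4^{t+Ng}$, so $m\to\infty$ and $\log\log m\le(1+o(1))\log N$. ∎
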